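\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\def\Xh{\widehat{X}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Row-Sparse Blind Deconvolution Using\\ Factorizations Without Spurious Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blind deconvolution with unknown kernel support leads to minimizing $\|X\|_*+\lambda\|X\|_{2,1}$ over $K\times N$ matrices under $L$ linear equations. Tofighi, Li and Monga showed that the global minimizers of a factorization of width $r$ solve this convex program when $r$ is at least the rank of every solution. We show that their factorization can have arbitrarily bad local minimizers at every width below $\min(K,N)$. We then modify its objective, without adding variables, and obtain guarantees for all local minimizers and second-order critical points. If a rank-one solution has a strict dual certificate, every such point is exact at width $\sqrt{2L}+O(1+\lambda^2K)$, and the term $\sqrt{2L}$ is necessary. A quadratic growth condition gives exactness for solutions of any rank. With no assumption on the operator or the solution, every such point has relative error at most $\varepsilon$ at width $O(\sqrt L+\lambda^2K/\varepsilon^2)$. Finally, we determine the worst-case loss from a limited width up to absolute constants, which shows that this rate is optimal.
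\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{blurred} photograph is approximately the convolution of a sharp image with a kernel. If the kernel is unknown as well, the data are bilinear in the two unknowns but linear in their outer product. Ahmed \emph{et al.}~\cite{ARR} recover this product by nuclear norm minimization when both supports are known. Tofighi, Li and Monga~\cite{TLM} handle an unknown kernel support by adding a row-sparsity penalty. Their main theorem replaces the large unknown matrix by a product $ZH^T$ of two matrices with $r$ columns. We call $r$ the \emph{width}.

That theorem concerns global minimizers, and it assumes that the width is at least the rank of every solution. A solver, however, returns local solutions and must choose the width before the rank is known.

\textbf{Related Works:} Factorization was developed for semidefinite programs by Burer and Monteiro~\cite{BM} and for the nuclear norm by Recht \emph{et al.}~\cite{RFP}. General guarantees for local solutions fall into two groups.

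The first group counts dimensions. By results of Barvinok and Pataki~\cite{Bar,Pat}, a solvable semidefinite program with $L$ equations has a solution of rank at most $\sqrt{2L}$. Boumal \emph{et al.}~\cite{BVB} showed that second-order critical points are optimal above this width, for regular constraints and almost every linear cost. These arguments need an objective that is flat along faces of the semidefinite cone, and the $\ell_{2,1}$ norm is not. For the sum of the nuclear and entrywise $\ell_1$ norms, Drusvyatskiy \emph{et al.}~\cite{DVW} bound the rank of extreme points in terms of their number of nonzero entries.

The second group relies on conditioning. Zhang~\cite{Zha}, Ouyang \emph{et al.}~\cite{OPY}, and McRae and Zhang~\cite{MZ} obtain sharp widths for smooth losses under strong convexity or restricted isometry. McRae~\cite{McR} weakens the upper isometry assumption. The curvature of the $\ell_{2,1}$ norm is unbounded near zero rows, so these theorems do not apply to it.

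\noindent\textbf{Motivation and Contributions:} We want the conclusion of~\cite[Theorem~1]{TLM} at local solutions, without isometry or genericity assumptions. Theorem~\ref{thm:main} contains that theorem, extends it to all local solutions of a modified objective under a growth or certificate condition, and gives an approximate version with no hypothesis on the instance. Theorem~\ref{thm:gap} determines how much any factorization must lose when the rank hypothesis fails.

Several ingredients are borrowed. Deducing optimality from a spare column is standard~\cite{BM,HV}, and a determinant penalty that encourages rank deficiency appears in~\cite{BM}. The log-determinant penalty is from Fazel \emph{et al.}~\cite{FHB}. Smoothing in proportion to the tail of the iterate is from Daubechies \emph{et al.}~\cite{DDFG}. Our two rank reduction steps adapt the extreme point argument of~\cite{Pat,TSSMV} and the idea of random steps in the null space of the constraints~\cite{Ban}. The new element of Theorem~\ref{thm:main} is to couple the smoothing and the concave penalty on one block of columns. Together they force spare columns, and both vanish at a low-rank solution.

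\section{Proposed Method}
\subsection{Formulation of Row-Sparse Deconvolution as Factorization}
Write the kernel as $Bh$ and the image as $Cm$, with $h\in\R^K$ and $m\in\R^N$. Their circular convolution is $\cA(hm^T)$ for a linear map $\cA$. We allow any linear $\cA:\R^{K\times N}\to\R^L$ and any nonzero $y$ in its range. Redundant equations may be dropped, so in deconvolution $L$ is at most the number of pixels. For $\lambda>0$, the program of~\cite{TLM} is
\begin{equation}\label{eq:convex}
p=\min_X\ F(X):=\|X\|_*+\lambda\|X\|_{2,1}\quad\text{s.t.}\quad\cA(X)=y,
\end{equation}
where $\|X\|_{2,1}=\sum_i\|e_i^TX\|_2$. For matrices, $\|\cdot\|_2$ is the spectral norm.

The factorized problem in~\cite{TLM} carries auxiliary row weights. Eliminating them by $\inf_{w>0}(w+\lambda^2x^2/w)=2\lambda|x|$ and dividing by two gives
\begin{equation}\label{eq:old}
p_r=\min_{Z\in\R^{K\times r},\,H\in\R^{N\times r}}\ \tfrac12\big(\|Z\|_F^2+\|H\|_F^2\big)+\lambda\|ZH^T\|_{2,1}\quad\text{s.t.}\quad\cA(ZH^T)=y.
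\end{equation}
We have $\|ZH^T\|_*\le\frac12(\|Z\|_F^2+\|H\|_F^2)$, with equality for the \emph{balanced} factors $U\Sigma^{1/2}$, $V\Sigma^{1/2}$ of a singular value decomposition (SVD). Hence $p_r$ is the least value of $F$ on feasible matrices of rank at most $r$.

\subsection{A Two-Block Objective}
Fix integers $0\le k\le r$ and $q\ge1$. Split $Z=[Z_1,Z_2]$ and $H=[H_1,H_2]$, where the first blocks have $k$ columns, and set
\[
W=\tfrac12(Z_2^TZ_2+H_2^TH_2),\qquad t=\tr W,\qquad \nu=\frac{3}{\sqrt{Kq}},\qquad \eta=3\lambda\sqrt{\frac Kq}.
\]
For $A\succeq0$ of any order, let
\[
\psi(A)=\frac{\tr A}{q}\log\det\Big(I+\frac{qA}{\tr A}\Big),\qquad\psi(0)=0.
\]
We propose to minimize, subject to $\cA(ZH^T)=y$,
\begin{equation}\label{eq:new}
\Phi(Z,H)=\tfrac12\big(\|Z\|_F^2+\|H\|_F^2\big)+\lambda\sum_{i=1}^K\sqrt{\|e_i^TZH^T\|_2^2+\nu^2t^2}+\eta\,\psi(W).
\end{equation}
For $k=r$ this is~(\ref{eq:old}). The function $\Phi$ is smooth wherever $t>0$, including at zero rows. For $k=0$ it is therefore smooth near every feasible point. The extra work is one Gram matrix and one determinant of order $r-k$.

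\subsection{Optimality of Local Solutions}
Call a feasible pair a \emph{second-order point} if
\begin{equation}\label{eq:sop}
\Phi(Z',H')\ge\Phi(Z,H)-o\big(\|Z'-Z\|_F^2+\|H'-H\|_F^2\big)
\end{equation}
as feasible pairs $(Z',H')$ tend to $(Z,H)$. Every local minimizer qualifies. So does every feasible pair with $t>0$ at which, for some multiplier, the Lagrangian has zero gradient and a Hessian that is positive semidefinite on the null space of the constraint Jacobian. This follows from Taylor's formula, because a feasible displacement $D$ lies within $O(\|D\|_F^2)$ of that null space.

For exactness we use either of two conditions on the convex program.

\emph{(G) Quadratic growth.} Some minimizer $\Xh$ of~(\ref{eq:convex}) has rank at most $k$, and there is $\gamma>0$ such that all feasible $X$ of rank at most $r$ satisfy
\[
F(X)-p\ge\gamma\|\Xh\|_*\min\big\{1,\ \|X-\Xh\|_2^2/\widehat\sigma^2\big\}.
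\]
Here $\widehat\sigma$ is the least nonzero singular value of $\Xh$.

\emph{(C) Strict certificate.} A matrix $\Xh=\sigma uv^T$ is feasible, where $\sigma>0$, $u$ and $v$ are unit vectors, and $u$ has $s$ nonzero entries. For some $\alpha\in\R^L$ and $0<\beta<1$,
\[
\cA^*(\alpha)=uv^T+Y_1+\lambda\big(\sign(u)v^T+Y_2\big).
\]
Here $Y_1v=0$, $Y_1^Tu=0$ and $\|Y_1\|_2\le1-\beta$. The rows of $Y_2$ vanish on the support of $u$ and have norm at most $1-\beta$ elsewhere. We put $\mu=(1+\lambda\sqrt s)/(1+\lambda\|u\|_1)\ge1$.

Condition (C) is the optimality condition of~(\ref{eq:convex}) at $\Xh$ with slack $\beta$. We have $\mu=1$ for a uniform blur, and $\mu\le2$ whenever $\lambda\le1/\sqrt s$.

\begin{theorem}\label{thm:main}
Let $\cA$ be arbitrary and let $\rho=\lfloor\sqrt{2L+4}\rfloor$.
\begin{enumerate}
\item[(a)] If some minimizer of~(\ref{eq:convex}) has rank at most $k$, then the products $ZH^T$ of the global minimizers of~(\ref{eq:new}) are exactly the minimizers of~(\ref{eq:convex}) of rank at most $k$.
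\item[(b)] Let $k\ge1$ and $r\ge2k+\rho+q$. Suppose that (G) holds and $q>729\lambda^2K/\gamma^2$, or that (C) holds and $q\ge183\mu^2\lambda^2K/\beta^2$. Then every second-order point of~(\ref{eq:new}) is a global minimizer and satisfies $ZH^T=\Xh$.
\item[(c)] Let $r\ge k+2(\rho+q)$. With no further assumption, every second-order point of~(\ref{eq:new}) satisfies
\[
F(ZH^T)\le\big(1+8\lambda\sqrt{K/q}\big)\,p.
\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:main}. Part (a) with $k=r$ gives~\cite[Theorem~1]{TLM}. The convergence analysis in~\cite{TLM} assumes that $\cA$ is bounded below on matrices of rank at most $2r$. That assumption leaves at most one feasible matrix of rank at most $r$, so a minimizer of rank at most $k$ then satisfies (G) for every $\gamma$.

\noindent\textbf{Remark:} The column-sparse program of~\cite{TLM} is covered by transposition. Parts (a), (c) and the case (G) of (b) also hold under the noise constraint $\|\cA(X)-y\|_2\le\epsilon$ with $\epsilon<\|y\|_2$. The proofs are unchanged, since each perturbation in them either fixes $\cA(X)$ or follows a segment between feasible matrices.

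\section{Worst-Case Results}
We now compare Theorem~\ref{thm:main} with the limits of factorization. No method of width $r$ can return a value below $p_r$. Let $\Gamma$ be the supremum of $p_r/p-1$ over all $(\cA,y)$ with given $K,N,L,\lambda,r$, and define
\[
\Gamma_0=\min\Big\{\lambda\sqrt{\frac Kr},\ \ \sqrt{\frac{\min(K,N)}{r}},\ \ \frac1\lambda+\Big(\sqrt{\frac Lr}-1\Big)_+\Big\}.
\]

\begin{theorem}\label{thm:gap}
Let $r\ge3\sqrt{L+1}$.
\begin{enumerate}
\item[(a)] If a minimizer $\Xh$ of~(\ref{eq:convex}) has rank $n$ and $s$ nonzero rows, then
\[
p_r-p\le\min\Big\{8\big(\sqrt{n/r}-1\big)_+\,p,\ \ \lambda\sqrt{s/(r-\rho)}\,\|\Xh\|_*\Big\}.
\]
\item[(b)] We have $\Gamma\le9\Gamma_0$. There is an absolute constant $c>0$ such that $\Gamma\ge c\,\Gamma_0$ for all $\lambda>0$ whenever $\log K\le r\le c\min(K,N)$.
\end{enumerate}
\end{theorem}

In the range of the lower bound, $\Gamma_0=\lambda\sqrt{K/r}$ as soon as $r\ge\lambda^2K$. For $r\ge4\rho$, Theorem~\ref{thm:main}(c) applies with $k=0$ and $q=\lfloor r/2\rfloor-\rho\ge r/8$. Under these conditions, all second-order points of~(\ref{eq:new}) attain, up to a constant, the best worst-case error possible at width $r$.

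The next statement shows that~(\ref{eq:old}) had to be changed, and that two of our leading constants are exact.

\begin{proposition}\label{prop:limits}
Let $\lambda>0$.
\begin{enumerate}
\item[(a)] For all $1\le r<\min(K,N)$ and $\tau\ge2$, some instance with $L=1$ satisfies (C) with $\beta=1/2$ and $\mu=1$, while~(\ref{eq:old}) has a local minimizer of value $\tau p$.
\item[(b)] Let $2\le r<\min(K,N)$ and $r(r+3)/2\le L$. Some instance satisfies (C) with $\beta=1/2$ and $\mu=1$, while every continuous coercive function of $(Z,H)$ has a constrained local minimizer with $ZH^T\ne\Xh$.
\item[(c)] The second bound of Theorem~\ref{thm:gap}(a) is asymptotically attained by two-dimensional deconvolution problems in which $B$ consists of columns of the identity and $C$ consists of separable Haar wavelets.
\end{enumerate}
\end{proposition}

Consider the instances satisfying (C) with $\beta=1/2$ and $\mu=1$. To exclude spurious minima on all of them, formulation~(\ref{eq:old}) needs width $\min(K,N)$. Formulation~(\ref{eq:new}) needs at most $\sqrt{2L+4}+732\lambda^2K+3$. No continuous coercive objective succeeds at a width $2\le r<\min(K,N)$ with $r\le\sqrt{2L}-3/2$.

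\section{Conclusion}
Smoothing and penalizing one block of columns extends the factorization theorem of~\cite{TLM} from global minimizers to all second-order points. When no low-rank solution exists, the same objective attains the optimal worst-case rate. These results describe the landscape and give no iteration bound. They save variables when $\sqrt L+\lambda^2K$ is small compared with $\min(K,N)$, and they do not explain the constant width used in the experiments of~\cite{TLM}. We have shown that the term $\lambda^2K$ is necessary in Theorem~\ref{thm:main}(c), but not that it is necessary in Theorem~\ref{thm:main}(b).

\section{Solution of Optimization Using Spare Columns}\label{sec:main}
We prove Theorem~\ref{thm:main} in three stages. We show that the second block has spare columns, use them to move toward any feasible matrix of small rank, and show that the first block holds the leading singular vectors.

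Put $R=\frac1{\sqrt2}\binom{Z}{H}=[R_1,R_2]$, $S_j=R_jR_j^T$ and $S=S_1+S_2$. Let $P$ be the orthogonal projector onto the complement of the range of $R_1$. For a symmetric matrix $\Delta$ of order $K+N$, let $X(\Delta)$ be twice its upper right $K\times N$ block. Then $\|X(\Delta)\|_F^2\le2\|\Delta\|_F^2$. We have $ZH^T=X(S)$, $t=\tr S_2$, and
\begin{equation}\label{eq:lifted}
\Phi=\tr S+\lambda\sum_i\sqrt{\|e_i^TX(S)\|_2^2+\nu^2t^2}+\eta\,\psi(S_2).
\end{equation}
The \emph{lift} of a matrix with SVD $X'=\sum_j\sigma_ju_jv_j^T$ is $S'=\sum_j\sigma_jf_jf_j^T$, where $f_j=\frac1{\sqrt2}\binom{u_j}{v_j}$. It satisfies $X(S')=X'$, $\tr S'=\|X'\|_*$ and $\rank S'=\rank X'$.

We use two elementary facts. First, let $A\succeq0$ be nonzero, and let $x_j$ be the eigenvalues of $qA/\tr A$, so that $\sum_jx_j=q$. Differentiation gives
\[
\nabla\psi(A)=\Big(I+\frac{qA}{\tr A}\Big)^{-1}+\frac1q\sum_j\Big(\log(1+x_j)-\frac{x_j}{1+x_j}\Big)I.
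\]
The function in the sum vanishes at $0$ and has derivative $x/(1+x)^2\in[0,1/4]$. Thus $0\prec\nabla\psi(A)\preceq\frac54I$. By integration and continuity at zero,
\begin{equation}\label{eq:psi}
\psi(A+A')\le\psi(A)+\tfrac54\tr A'\qquad(A,A'\succeq0).
\end{equation}

Second, let $A=QQ^T$, and let $A'\succeq0$ have rank at most the number of columns of $Q$. Then $A'$ has a factor $Q'$ of the same size as $Q$ with
\begin{equation}\label{eq:factor}
\|Q'-Q\|_F^2\le\|A'-A\|_*.
\end{equation}
Indeed, the best orthogonal alignment of any factor gives the squared distance $\tr A+\tr A'-2\|A^{1/2}A'^{1/2}\|_*$. This is at most $\|A^{1/2}-A'^{1/2}\|_F^2$, which is at most $\|A-A'\|_*$ by the Powers--St{\o}rmer inequality~\cite{PS}.

\begin{proposition}\label{prop:cap}
Let $X'$ be feasible with $s$ nonzero rows. For each integer $q\ge1$ there is a feasible $X''$ with
\[
\rank X''\le\rho+q,\qquad\|X''\|_*=\|X'\|_*,\qquad F(X'')\le F(X')+\lambda\sqrt{s/q}\,\|X'\|_*.
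\]
\end{proposition}
\begin{proof}
Let $T=\|X'\|_*$, and let $U_0\Sigma_0V_0^T$ be the part of the SVD with singular values in $(0,T/q]$. Consider the symmetric matrices $M$ satisfying
\[
0\preceq M\preceq\frac Tq I,\qquad\tr(M-\Sigma_0)=\langle\Sigma_0,M-\Sigma_0\rangle=0,\qquad\cA\big(U_0(M-\Sigma_0)V_0^T\big)=0.
\]
This compact convex set contains $\Sigma_0$. Let $M$ be an extreme point, and suppose it has $d>\rho$ eigenvalues in $(0,T/q)$. Then $d(d+1)/2>L+2$, so a nonzero symmetric perturbation supported on their eigenspaces preserves all $L+2$ equations. This contradicts extremality.

Set $X''=X'+U_0(M-\Sigma_0)V_0^T$. Its singular values sum to $T$. At most $q$ of them are $T/q$ or larger, and at most $\rho$ others are nonzero. Zero rows of $X'$ remain zero, and
\[
\|X''-X'\|_F^2=\|M\|_F^2-\|\Sigma_0\|_F^2\le T^2/q.
\]
The Cauchy--Schwarz inequality gives $\|X''-X'\|_{2,1}\le T\sqrt{s/q}$.
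\end{proof}

\begin{proposition}\label{prop:rank}
At a second-order point, $\rank S_2<\rho+q$.
\end{proposition}
\begin{proof}
We may assume $t>0$. Fewer than $q$ eigenvalues of $S_2$ exceed $t/q$. Suppose that more than $\rho$ lie in $(0,t/q]$. By the same dimension count, there is a symmetric $\Delta\ne0$ supported on their eigenspaces with $\tr\Delta=0$ and $\cA(X(\Delta))=0$.

Write $\Delta=R_2MR_2^T$ with $M$ symmetric. For small $|\theta|$, the smooth feasible curve $[R_1,R_2(I+\theta M)^{1/2}]$ replaces $S_2$ by $S_2+\theta\Delta$. It keeps $\tr S$ and $t$ fixed.

The Hessian of $x\mapsto\sqrt{\|x\|_2^2+\nu^2t^2}$ is at most $I/(\nu t)$. With $A=I+qS_2/t$, the second derivative of $\psi$ along the curve is $-(q/t)\tr(A^{-1}\Delta A^{-1}\Delta)$. The eigenvalues of $A$ on the chosen eigenspaces are at most $2$. Therefore
\[
\frac{d^2\Phi}{d\theta^2}\Big|_{\theta=0}\le\Big(\frac{2\lambda}{\nu}-\frac{\eta q}{4}\Big)\frac{\|\Delta\|_F^2}{t}=-\frac{\lambda\sqrt{Kq}}{12\,t}\|\Delta\|_F^2<0.
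\]
Choosing the sign of $\theta$ so that the linear term is nonpositive contradicts~(\ref{eq:sop}).
\end{proof}

\begin{proposition}\label{prop:compare}
Let $X'$ be feasible with lift $S'$ and $\rank X'\le r-k-\rho-q$. At a second-order point,
\[
\Phi(Z,H)\le F(X')+\delta\tr(PS'),\qquad\delta:=\tfrac{27}{4}\lambda\sqrt{K/q}.
\]
\end{proposition}
\begin{proof}
For $0<\theta<1$, write $(1-\theta)S_1+\theta S'$ in blocks along the range of $R_1$ and its complement. The first diagonal block is positive definite. Denote its Schur complement, extended by zero, by $\theta N_\theta$. If the range of $R_1$ is zero, take $N_\theta=S'$. Then $0\preceq N_\theta\preceq PS'P$. Define
\[
S_1(\theta)=(1-\theta)S_1+\theta S'-\theta N_\theta,\qquad S_2(\theta)=(1-\theta)S_2+\theta N_\theta.
\]
Both matrices are positive semidefinite. The first has the rank of $R_1$, and the second has rank at most $r-k$ by Proposition~\ref{prop:rank}. Their sum is $(1-\theta)S+\theta S'$, which satisfies the equations. By~(\ref{eq:factor}), they come from a feasible pair at squared distance $O(\theta)$ from $(Z,H)$.

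Apply the triangle inequality to the square roots in~(\ref{eq:lifted}), and apply~(\ref{eq:psi}) and homogeneity to $\psi$. The objective at the new pair is at most
\[
(1-\theta)\Phi(Z,H)+\theta\Big[F(X')+\big(\lambda K\nu+\tfrac54\eta\big)\tr(PS')\Big].
\]
Here $\lambda K\nu+\frac54\eta=\delta$. If the bracket were below $\Phi(Z,H)$, the decrease would be of order $\theta$, contrary to~(\ref{eq:sop}).
\end{proof}

\begin{proposition}\label{prop:align}
Let $k\ge1$, let $(Z,H)$ be a second-order point, and put $X=ZH^T$ and $\cD(X)=\left[\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right]$. Then $S$ is the positive part of $\cD(X)$, and a leading eigenvector of $S$ lies in the range of $R_1$. Moreover, $P$ commutes with $\cD(X)$ and
\[
P\,\cD(X)P\preceq\sigma_{k+1}(X)\,P.
\]
\end{proposition}
\begin{proof}
Suppose first that $t>0$. With $X$ held fixed, $\Phi=\|R\|_F^2+h(W)$, where $h$ is smooth near $W$ and $\nabla h(W)\succ0$. Let $\Omega=\diag(I_k,\,I+\nabla h(W))$. For any $A\in\R^{r\times r}$, the curve $(Ze^{\theta A},He^{-\theta A^T})$ fixes $X$. The derivative of $\Phi$ along it is $\langle Z^TZ\Omega-\Omega H^TH,A\rangle$, which must vanish. Hence
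\[
Z^TZ\,\Omega=\Omega\,H^TH.
\]
Adding the transposed identity gives $E\Omega+\Omega E=0$ for $E=Z^TZ-H^TH$. As $\Omega\succ0$, we get $E=0$. So $\Omega$ commutes with $R^TR$. The two blocks of $\Omega$ have disjoint spectra, and therefore $R_1^TR_2=0$.

Orthogonal changes of basis within each block preserve $\Phi$, so we may take all columns of $R$ mutually orthogonal. Suppose a column of $R_1$ has squared norm $a$ and a column of $R_2$ has squared norm $b>a$. Rotating this pair through an angle $\theta$ fixes $S$. It changes only one entry of $W$, a diagonal one, which falls by $(b-a)\sin^2\theta$. Since $\nabla h(W)\succ0$, this contradicts~(\ref{eq:sop}). Thus $R_1$ holds $k$ longest columns.

If $t=0$, then $R_2=0$, and the same curves with $A$ supported on the first block give $Z^TZ=H^TH$. In both cases the range of $R_1$ contains a leading eigenvector of $S$, and $\|S_2\|_2$ is the $(k+1)$th eigenvalue of $S$.

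Let $\bar R=\frac1{\sqrt2}\binom{Z}{-H}$. Then $\bar R^TR=0$ and $\cD(X)=S-\bar R\bar R^T$. So $S$ is the positive part of $\cD(X)$, and its nonzero eigenvalues are the nonzero singular values of $X$. Finally, $\cD(X)R_1=R_1(R_1^TR_1)$ and $P\,\cD(X)P\preceq S_2$. These give the last two claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) We have $\Phi(Z,H)\ge F(ZH^T)$, strictly if $t>0$. Equality holds for balanced factors placed in the first block. The claim follows.

(c) Apply Proposition~\ref{prop:cap} to a minimizer $\Xh$, and use the resulting matrix in Proposition~\ref{prop:compare}. This gives
\[
F(ZH^T)\le\Phi(Z,H)\le p+\big(\lambda\sqrt{K/q}+\delta\big)\|\Xh\|_*\le\big(1+8\lambda\sqrt{K/q}\big)p.
\]

(b) Let $X=ZH^T$, and let $\widehat S$ be the lift of $\Xh$. Proposition~\ref{prop:compare} gives
\begin{equation}\label{eq:key}
F(X)-p\le\Phi(Z,H)-p\le\delta\tr(P\widehat S).
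\end{equation}

Assume (G), and put $e=\|X-\Xh\|_2$. Then $\sigma_{k+1}(X)\le e$. We use the Davis--Kahan argument. Let $f$ be a unit eigenvector of $\cD(\Xh)$ with eigenvalue $\sigma\ge\widehat\sigma$. By Proposition~\ref{prop:align},
\[
(\sigma-e)\|Pf\|_2^2\le\big\langle Pf,(\sigma I-\cD(X))Pf\big\rangle=\big\langle Pf,\cD(\Xh-X)f\big\rangle\le e\|Pf\|_2.
\]
Hence $\|Pf\|_2\le\min\{1,2e/\widehat\sigma\}$, and
\[
\tr(P\widehat S)\le4\|\Xh\|_*\min\{1,e^2/\widehat\sigma^2\}.
\]
The condition on $q$ says that $4\delta<\gamma$. So (G) and~(\ref{eq:key}) force $e=0$ and $\Phi(Z,H)=p$.

Assume (C) instead. Now $\widehat S=\sigma ff^T$ with $f=\frac1{\sqrt2}\binom uv$, and the condition on $q$ gives $\delta<\beta/(2\mu)$. Define
\[
d=\big(\|X\|_*-u^TXv\big)+\lambda\sum_{i:\,u_i=0}\|e_i^TX\|_2.
\]
Since $\|uv^T+Y_1/(1-\beta)\|_2\le1$, we have $\langle Y_1+\lambda Y_2,X\rangle\le(1-\beta)d$. Feasibility then gives
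\begin{equation}\label{eq:cert}
p=\langle\cA^*(\alpha),X\rangle\le u^TXv+\lambda\sign(u)^TXv+(1-\beta)d\le F(X)-\beta d.
\end{equation}
With~(\ref{eq:key}) this yields
\begin{equation}\label{eq:dupper}
d\le\frac{\delta\sigma}{\beta}\|Pf\|_2^2.
\end{equation}
In particular $d<\sigma/2\le p/2$. The first inequality in~(\ref{eq:cert}) now gives $p/2<(1+\lambda\sqrt s)\|X\|_2$. As $p=\sigma(1+\lambda\|u\|_1)$, we obtain
\[
\|X\|_2>\frac{\sigma}{2\mu}>\frac{\delta\sigma}{\beta}.
\]
Let $f_1$ be a leading unit eigenvector of $S$ in the range of $R_1$. Since $u^TXv=f^T\cD(X)f\le f^TSf$,
\[
d\ge\tr S-f^TSf\ge\|X\|_2\big(1-\langle f,f_1\rangle^2\big)\ge\|X\|_2\,\|Pf\|_2^2.
\]
Comparison with~(\ref{eq:dupper}) forces $Pf=0$ and $d=0$. Then $\Phi(Z,H)=F(X)=p$ by~(\ref{eq:key}). Also $d=0$ implies $X=\|X\|_*uv^T$, so $X=\Xh$.
\end{proof}

\section{Extremal Examples}
We begin with a family used in both Proposition~\ref{prop:limits} and Theorem~\ref{thm:gap}.

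\begin{proposition}\label{prop:block}
Let $m\le N$, and let $I_1,\dots,I_m$ be disjoint sets of $b$ rows each. Impose $\sum_{i\in I_j}X_{ij}=1$ for $j\le m$. Then the matrix $\Xh$ with $\Xh_{ij}=1/b$ for $i\in I_j$, and zeros elsewhere, is a minimizer. For $r\le m$,
\[
p=m\big(b^{-1/2}+\lambda\big),\qquad p_r-p\ge\lambda m\big(\sqrt{m/r}-1\big).
\]
\end{proposition}
\begin{proof}
Let $X$ be feasible. From $\langle b\Xh,X\rangle=m$ and $\|b\Xh\|_2=\sqrt b$ we get $\|X\|_*\ge m/\sqrt b$. Let $z_j$ be the sum of the rows in $I_j$, and let $\Pi$ project onto the row space of $X$. Then $1=\langle z_j,\Pi e_j\rangle\le\|z_j\|_2\sqrt{\Pi_{jj}}$. By convexity,
\[
\|X\|_{2,1}\ge\sum_{j\le m}\Pi_{jj}^{-1/2}\ge m\sqrt{\frac{m}{\min(m,\rank X)}}.
\]
Both bounds are equalities at $\Xh$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
In (a) and (b), let $J=\sum_{i\le r}e_ie_i^T$ and $\Xh=e_{r+1}e_{r+1}^T$.

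(a) Impose $\langle\Xh+J/\tau,X\rangle=1$. Condition (C) holds with $Y_1=Y_2=J/\tau$, and $p=1+\lambda$. The matrix $X_0=\tau J/r$ is feasible with $F(X_0)=\tau p$.

Let $X$ be feasible, of rank at most $r$, and close to $X_0$. Its leading block of order $r+1$ has the form
\[
\begin{bmatrix}A&b\\c^T&c^TA^{-1}b\end{bmatrix},
\]
with $\|A^{-1}b\|_2\le\lambda/(\tau(1+\lambda))$ in a small enough neighborhood. Therefore
\[
F(X)\ge(1+\lambda)\tr A+\lambda\|c\|_2\ge(1+\lambda)\big(\tr A+\tau c^TA^{-1}b\big)=\tau p.
\]
So the balanced factors of $X_0$ locally minimize~(\ref{eq:old}).

(b) Impose $X_{ij}=0$ for $j<i\le r+1$, and $X_{ii}+X_{r+1,r+1}=1$ for $i\le r$. These are $r(r+3)/2$ equations, and we pad them with zero equations if needed. Averaging the last $r$ gives (C) with $Y_1=Y_2=J/r$.

With $x=X_{r+1,r+1}$, the leading minor of order $r+1$ is $x(1-x)^r$. So every feasible pair of width $r$ has $x\in\{0,1\}$. The pairs with $x=0$ form a closed and relatively open set, which contains the factors of $J$. A continuous coercive function attains its minimum on this set, and that point is a local minimizer with $ZH^T\ne\Xh$.

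(c) By Behrend's theorem~\cite{Beh}, there is an $m$-element set $D\subset\{1,\dots,M\}$ with $M=m^{1+o(1)}$ and no nonconstant three-term arithmetic progression. Work on $\mathbb Z_n\times\mathbb Z_b$, where $n>4M+1$ and $b$ are powers of two. Let
\[
\phi_j=(e_{2j}-e_{2j+1})\otimes\mathbf 1/\sqrt{2b}.
\]
Take the Haar wavelets $\phi_j$, $j\in D$, as the columns of $C$. Take $\{(2i,\ell):i\in D,\ \ell\in\mathbb Z_b\}$ as the kernel support. Then
\[
\cA(X)=\sum_{i,j\in D}\sum_\ell X_{(i,\ell),j}\,\phi_{i+j},
\]
so there are fewer than $2M$ independent equations.

Since $D$ has no progression, the coefficient of $\phi_{2j}$ for $j\in D$ is $\sum_\ell X_{(j,\ell),j}$. Let $y=\cA(\Xh)$, with $\Xh$ from Proposition~\ref{prop:block}. The constraints then include those of that proposition, so its conclusions persist. Here $s=mb$ and $\|\Xh\|_*=m/\sqrt b$. The upper bound in question is thus $\lambda m\sqrt{m/(r-\rho)}$. For $r=\lceil m^{3/4}\rceil$, its ratio to $\lambda m(\sqrt{m/r}-1)$ tends to one.
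\end{proof}

\section{Analysis of the Worst-Case Loss}

\begin{proposition}\label{prop:gradual}
If $r\ge3\sqrt{L+1}$ and $X'$ is feasible with rank at most $n$, then
\[
p_r\le\big[1+8(\sqrt{n/r}-1)_+\big]F(X').
\]
\end{proposition}
\begin{proof}
We lower the rank one step at a time. Let $X=U\Sigma V^T$ be feasible of rank $j>r$. Let $a$ range over the nonzero rows of $\Sigma$ and of $\lambda U\Sigma$, viewed as vectors in $\R^j$. Put $Q=\sum_aaa^T/\|a\|_2$, so that $\tr Q=F(X)$. For symmetric $\Theta$, let $X_\Theta=U\Sigma(I-\Theta)V^T$. The triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:cs}
F(X_\Theta)^2\le\Big(\sum_a\|(I-\Theta)a\|_2\Big)^2\le\tr Q\cdot\tr\big(Q(I-\Theta)^2\big).
\end{equation}

Let $\mathcal K$ be the space of symmetric $\Theta$ with $\tr\Theta=\tr(Q\Theta)=0$ and $\cA(U\Sigma\Theta V^T)=0$. Its dimension is at least $j(j+1)/2-L-2$. Let $v$ be uniform on the unit sphere, and let $\Theta_v$ be the orthogonal projection of $vv^T$ onto $\mathcal K$. Every $A\in\mathcal K$ is traceless, so
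\[
\E\langle\Theta_v,A\rangle^2=\E(v^TAv)^2=\frac{2\|A\|_F^2}{j(j+2)}.
\]
The nonnegative form $\Theta\mapsto\tr(Q\Theta^2)$ has trace $\frac{j+1}2\tr Q$ on the symmetric matrices. Hence $\E\tr(Q\Theta_v^2)\le\tr Q/j$. Also $\lambda_{\max}(\Theta_v)\ge v^T\Theta_vv=\|\Theta_v\|_F^2$, which gives
\[
\E\lambda_{\max}(\Theta_v)\ge\frac{2\dim\mathcal K}{j(j+2)}\ge1-\frac1j-\frac{2L+2}{j^2}\ge1-\frac r{2j}.
\]
The last step uses $r\ge5$ and $2L+2\le2r^2/9$.

By Jensen's inequality and comparison of expectations, some $\Theta_v\ne0$ is such that $\Theta=\Theta_v/\lambda_{\max}(\Theta_v)$ satisfies
\[
\tr(Q\Theta^2)\le\frac{\tr Q}{j\,(1-r/(2j))^2}\le\Big(\frac1j+\frac{3r}{j^2}\Big)\tr Q.
\]
Then $X_\Theta$ is feasible with rank below $j$. By~(\ref{eq:cs}), $F^2$ has grown by a factor of at most $1+1/j+3r/j^2$.

Repeat until the rank is at most $r$. With $x=\sqrt{n/r}>1$, the total growth factor of $F$ is at most
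\[
x\exp\big(\tfrac32(1-x^{-2})\big)\le x+\tfrac72(x-x^{-1})\le1+8(x-1).\qedhere
\]
\end{proof}

The lower bound uses standard Gaussian facts~\cite{Ver}. The Sudakov--Fernique inequality says that, of two centered Gaussian processes, the one with larger increment variances has the larger expected supremum. For a standard Gaussian $m\times n$ matrix $G$ with $m\ge n$,
\[
\E\|G\|_2\le\sqrt m+\sqrt n,\qquad\E\max_i\|e_i^TG\|_2\le\sqrt n+\sqrt{2\log m},
\]
and $\Pr\{\sigma_{\min}(G)<\sqrt m-\sqrt n-x\}\le e^{-x^2/2}$ for $x>0$.

\begin{proposition}\label{prop:gauss}
Let $r\ge\log K$, and suppose that $a=\sqrt{r/n}$ and $a'=\sqrt{n/K}$ are at most $1/160$. There are $G_1,G_2\in\R^{K\times n}$ such that $G_1$ has unit rows, $G_2^TG_2=(K/n)I$, and
\[
\langle G_\ell,X\rangle\le40\big(\|X\|_*+a\|X\|_{2,1}\big)\qquad(\ell=1,2;\ \rank X\le r).
\]
\end{proposition}
\begin{proof}
Consider all SVDs $X=U\Sigma V^T$ with $r$ columns for which $\sqrt n\|X\|_*+\sqrt r\|X\|_{2,1}\le1$. For two of them,
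\[
X-X'=(U\Sigma-U'\Sigma')V^T+U'(\Sigma'-\Sigma)V^T+U'(V\Sigma-V'\Sigma')^T.
\]
Comparing column norms gives $\|\Sigma-\Sigma'\|_F\le\|U\Sigma-U'\Sigma'\|_F$. Hence
\[
\|X-X'\|_F^2\le5\big(\|U\Sigma-U'\Sigma'\|_F^2+\|V\Sigma-V'\Sigma'\|_F^2\big).
\]
Let $G$, $G'$, $G''$ be independent standard Gaussian matrices of sizes $K\times n$, $K\times r$, $n\times r$. Note that $\|U\Sigma\|_{2,1}=\|X\|_{2,1}$ and $\|V\Sigma\|_*=\|X\|_*$. By Sudakov--Fernique,
\[
\E\sup\langle G,X\rangle\le\sqrt5\,\E\sup\big(\langle G',U\Sigma\rangle+\langle G'',V\Sigma\rangle\big)\le\sqrt5\,\big(1+\sqrt2+2\big)<10.
\]
So with probability at least $1/2$, all $X$ of rank at most $r$ satisfy
\begin{equation}\label{eq:gauss}
\langle G,X\rangle\le20\big(\sqrt n\|X\|_*+\sqrt r\|X\|_{2,1}\big).
\end{equation}

Apply the bound on $\sigma_{\min}$ to $G$ and to each transposed row. Outside an event of probability $e^{-K/32}+Ke^{-n/32}<1/4$, we have $\sigma_{\min}(G)\ge\sqrt K/2$ and all rows have norm at least $\sqrt n/2$. Fix $G$ with all these properties.

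Let $G_1$ be $G$ with normalized rows, and let $G_2=\sqrt{K/n}\,G(G^TG)^{-1/2}$. The first is $G$ times a diagonal matrix on the left, and the second is $G$ times a matrix on the right. Both multipliers have spectral norm at most $2/\sqrt n$. Moving either one onto $X$ does not raise the rank, and it multiplies each norm in~(\ref{eq:gauss}) by at most $2/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Part (a) follows from Proposition~\ref{prop:gradual} and from Proposition~\ref{prop:cap} with $q=r-\rho$. Note that $\rho\le r/\sqrt3$, so $r-\rho\ge r/4$. For (b), write $\Gamma_0=\min\{E,\,1/\lambda+z\}$, where
\[
E=\min\big\{\lambda\sqrt{K/r},\ \sqrt{\min(K,N)/r}\big\},\qquad z=\big(\sqrt{L/r}-1\big)_+.
\]

\emph{Upper bound.} Part (a) gives $\Gamma\le8E$. Next, minimize $\sum_ix_i\|e_i^T\Xh\|_2$ over $x\ge0$ subject to $\cA(\diag(x)\Xh)=y$. An optimal basic solution of this linear program gives a feasible $X'$ with at most $L$ nonzero rows and
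\[
\|X'\|_*\le\|X'\|_{2,1}\le p/\lambda.
\]
If $L\le4r$, then $z\le1$, and Proposition~\ref{prop:gradual} gives
\[
p_r/p\le(1+8z)(1+1/\lambda)\le1+8z+9/\lambda.
\]
If $L>4r$, Proposition~\ref{prop:cap} gives
\[
p_r/p\le1+1/\lambda+2\sqrt{L/r}\le1+1/\lambda+4z.
\]
Thus $\Gamma\le9\Gamma_0$.

\emph{Lower bound from one equation.} Let $n=\min\{N,\lfloor\sqrt{rK}\rfloor\}$. For small enough $c$ we have $a'\le a\le1/160$ in Proposition~\ref{prop:gauss}. Pad $G_\ell$ with zero columns and impose $\langle G_\ell,X\rangle=1$. The inequality of that proposition persists, since deleting columns of $X$ increases neither its rank nor either norm. As $\|G_\ell\|_F^2=K$, the matrix $G_\ell/K$ is feasible, and so $p\le a'+\lambda$.

If $\lambda\ge a$, use $G_1$. Feasibility implies $\|X\|_{2,1}\ge1$, and hence $p_r\ge1/40+\lambda-a$. If $\lambda<a$, use $G_2$. Feasibility implies $\|X\|_*\ge a'$, and hence
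\[
p_r\ge\frac{\lambda}{40a}+\Big(1-\frac\lambda a\Big)a'.
\]
In both cases $p_r-p\ge\min\{1,\lambda/a\}\,(1/40-a-a')$. Using $aa'=\sqrt{r/K}$, we get
\[
\Gamma\ge\frac{\min\{1,\lambda/a\}}{80(a'+\lambda)}\ge\frac1{160}\min\Big\{\frac1\lambda,\ \lambda\sqrt{\frac Kr},\ \frac1a\Big\}.
\]
Now $1/a\ge\min\{\sqrt{N/r},\,(K/r)^{1/4}/\sqrt2\}$, and $(K/r)^{1/4}$ is the geometric mean of the other two terms. Therefore
\begin{equation}\label{eq:low1}
\Gamma\ge\frac{1}{160\sqrt2}\min\{E,1/\lambda\}.
\end{equation}

\emph{Lower bound from many equations.} It remains to bound $\Gamma$ below by a constant times $\min\{E,z\}$, and we may assume $L>r$. Apply Proposition~\ref{prop:block} with $m=\min(K,N,L)$ and $b=\lfloor K/m\rfloor\ge K/(2m)$. This gives
\[
\Gamma\ge\tfrac12\min\{1,\lambda\sqrt b\}\big(\sqrt{m/r}-1\big).
\]
If $m\ge4r$, the right side is at least $\frac16\min\{\sqrt{m/r},\lambda\sqrt{K/r}\}\ge\frac16\min\{E,z\}$. If $m<4r$, then $m=L$ and $z<1$. In that case the display gives $\Gamma\ge z/2$ for $\lambda\ge1$, while for $\lambda<1$ we have $z<1/\lambda$ and~(\ref{eq:low1}) applies. Since $\Gamma_0\le\min\{E,1/\lambda\}+\min\{E,z\}$, the proof is complete.
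\end{proof}

\end{document}
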